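\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{A Model-Free Output Feedback Approaching the Maximal Domain of Attraction for a Class of Two-Dimensional Nonlinear Systems: Application to Power Converters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose a switching output feedback for a class of two-dimensional control-affine systems with bounded input and constrained state. It takes five output samples per period, has one tuning parameter and contains {\em no plant data}. The class is defined by a normal form, sign conditions and an observability condition, and includes unstable and non-minimum phase systems. Call a state recoverable if some admissible input steers it to the equilibrium within the constraints. We prove that, for noise-free measurements, the domain of attraction contains {\em any compact set of recoverable states} once the tuning parameter exceeds a threshold, which depends on the plant and on the set. The result is applied to the switched Buck, Boost and Buck-Boost converters in continuous conduction, with unknown circuit parameters, conduction losses and static load. We assume that the operating window satisfies some feasibility conditions and, for the last two topologies, that the energy stored at equilibrium increases with the voltage. This allows constant power loads. Then the {\em same} voltage feedback regulates the sampled voltage of all three converters without error, and its overshoot and undershoot approach the smallest possible values. An example shows that, if the energy condition is dropped, no load-independent controller can recover all recoverable states, even with full state measurement.
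\end{abstract}

\section{Introduction and Background on Voltage-Feedback Control}
\label{sec1}

\IEEEPARstart{R}{egulation} of a DC-to-DC converter from its output voltage alone is an old problem of nonlinear control. The duty ratio is bounded, the load is poorly known and may be destabilizing, and for the Boost and Buck-Boost topologies the voltage is a non-minimum phase output. Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) \cite{ORTetal} gave a static solution for the Boost converter with a resistive load \cite{RODetal}. Observer-based designs are available when the model is known \cite{BOBetal}, and adaptive ones for constant power loads (CPLs) when the state is measured \cite{HEetal}. In \cite{FANetal}, parasitic resistance and CPLs are listed as pending problems for the static designs.

Cisneros, Fang, He and Ortega \cite{CISetal} treated the three basic topologies as instances of one planar problem, with the load described by a general function $i_L=h(v)$. Their voltage feedback uses the function $h$ and, in the main statements, requires $h'(v_\star)>0$ at the set point. Its adaptive version measures the load current. Domains of attraction are estimated numerically, and the experiments show small steady-state errors. For loads with $h'>0$, the recent work \cite{HELIU} removes these errors by adding integral action to a load-independent voltage feedback. Its analysis is by linearization, and large-signal stability is left open.

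With a CPL, global stabilization is impossible, because a sufficiently low voltage collapses whatever the switch does. The natural benchmark is therefore the {\em recoverable set}: the states from which some input reaches the equilibrium without violating the constraints. This set depends on the whole function $h$, including its values at voltages that have not yet been visited. The setting of \cite{CISetal} thus raises the following question. {\em How much of the recoverable set is lost if only the voltage is measured and the load is unknown?} We show that, for a large class of loads, no compact part of it is lost, even if the circuit parameters and the topology are unknown too.

The closest results on maximal domains of attraction use state feedback. For known planar linear systems, the null controllable region is approached in \cite{HULIN} and attained in \cite{FAVetal}. Sliding mode laws that maximize the domain of attraction under known uncertainty bounds are given in \cite{INCetal}. General output feedback results, such as \cite{SHITEE}, need the model. In power electronics, state-plane controllers have been designed for CPLs \cite{ONWKWA} and for minimum voltage deviation \cite{PERetal}.

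Several ingredients of our design are known. These are the stored energy as a linearizing coordinate \cite{SIRILI}, the determinant of two vector fields in planar synthesis \cite{BOSPIC}, sliding modes with a boundary layer \cite{UTK} and the saturating integrator \cite{WEINAT}. We also borrow the alternation of probing and control \cite{MIL}, and the use of ripple as an additional measurement \cite{COMetal}. The curve of zero power imbalance, which is central below, was noticed in the simulations of \cite{FANetal}.

Our contributions are the following.
\begin{enumerate}[{\bf G1}]
\item For planar systems satisfying conditions {\bf C1}--{\bf C5} below, we give one explicit, model-free family of output feedbacks whose domains of attraction exhaust the recoverable set. Measurements are assumed noise-free.
\item Under Assumption \ref{ass1}, this family applies to the three {\em switched} converters with unknown load and conduction losses. It gives a large-signal result with integral action, and does not need $h'>0$.
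\item Under the same assumption, the voltage overshoot and undershoot simultaneously approach the best values attainable with complete information.
\item We prove that the energy condition in Assumption \ref{ass1} cannot be dropped, and that linear time-invariant voltage feedback cannot cover the same loads, even locally.
\end{enumerate}

Section \ref{sec2} contains the controller and the main result. The converters are described in Section \ref{sec3} and controlled in Section \ref{sec4}. Section \ref{sec5} gives the negative results and Section \ref{sec6} concludes. The longer proofs are in the appendices.\\

\noindent{\bf Notation} The plant data are $C^\infty$. We write $|\cdot|$ for the Euclidean norm, $\sat(s):=\min\{1,\max\{0,s\}\}$, and $\cL_k$ for the Lie derivative along a vector field $f_k$. A prime denotes the derivative of a function of one variable. Constants in $O(\cdot)$ may depend on the plant and on the compact set considered, but not on the tuning parameters.

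\section{Proposed Model-Free Output Feedback}
\label{sec2}

\subsection{The class of systems}

Consider the system
\begin{equation}\label{sys}
\dot x=f(x,u):=(1-u)f_0(x)+uf_1(x),\qquad y=\psi(x),
\end{equation}
where $u\in[0,1]$, $y\in\rea$ is the regulation error, and $x$ must remain in an open set $\cX\subset\rea^2$. Let $x_\star\in\cX$ be the desired equilibrium.

\begin{definition}
The {\em recoverable set} $\cR$ consists of the initial states for which some measurable $u:[0,\infty)\to[0,1]$ gives a solution that stays in $\cX$ and converges to $x_\star$.
\end{definition}

We assume that $\cX$ has global coordinates $x=(q,w)$, with $x_\star=(0,0)$, in which the following conditions hold. The designer does not need to know these coordinates.
\begin{enumerate}[{\bf C1}]
\item For every $x=(q,w)\in\cX$, the broken line $\Gamma(x)$ from $(q,w)$ to $(q,0)$ and then to the origin lies in $\cX$.
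\item The dynamics are $\dot q=w\,m(x)$, $\dot w=\phi(x,u)$, with $m(x)>0$ and $\phi(x,1)<\phi(x,0)$.
\item $\phi(q,0,0)>0$ for $q\le0$, and $\phi(q,0,1)<0$ for $q\ge0$.
\item $q\,\psi(q,0)>0$ for $q\ne0$, and $\frac{\partial\psi}{\partial q}(0)>0$.
\item $\det\frac{\partial(\psi,\cL_1\psi)}{\partial(q,w)}>0$ on $\cX$.
\end{enumerate}
Think of $q$ as a position and of $w$ as a velocity. Then {\bf C3} says that a system at rest can be pushed towards the set point. It also gives a unique $u_\star\in(0,1)$ with $f(x_\star,u_\star)=0$. Condition {\bf C5} is the observability rank condition for the mode $u=1$, with a fixed orientation. We impose no bound on the negative damping of the plant and no stability condition on its zero dynamics.

The design is based on the coordinate-free function
\begin{equation}\label{sig}
\sigma:=(\cL_1\psi)(\cL_0\cL_1\psi)-(\cL_0\psi)(\cL_1\cL_1\psi).
\end{equation}
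It is the product of the determinant in {\bf C5} and $\det[f_1\;f_0]=w\,m\,[\phi(x,0)-\phi(x,1)]$. Hence, given {\bf C2}, condition {\bf C5} is equivalent to
\begin{equation}\label{sigw}
\sigma(x)=w\,\lambda(x)\quad\text{for a smooth function }\lambda>0.
\end{equation}

\subsection{The controller and the main result}

Fix a tuning parameter $n\ge2$ and set
\[
T:=n^{-3},\qquad \delta:=T^2 .
\]
The controller has one state $\zeta_j\in[0,1]$. In each period $[jT,(j+1)T)$ it does the following.
\begin{enumerate}[(i)]
\item Apply $u=1,1,0,1$ on four consecutive intervals of length $\delta$. Record $y_j:=y(jT)$ and the increments $\Delta_1,\dots,\Delta_4$ of $y$ over these intervals.
\item Compute
\begin{subequations}\label{con}
\begin{align}
\hat\sigma_j&=\delta^{-3}\big[\Delta_1(\Delta_4-2\Delta_2+\Delta_1)-\Delta_3(\Delta_2-\Delta_1)\big],\label{cona}\\
u_j&=\sat\big(\zeta_j+n\,y_j+n^2\hat\sigma_j\big),\label{conb}\\
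\zeta_{j+1}&=\sat(\zeta_j+Ty_j).\label{conc}
\end{align}
\end{subequations}
\item Apply $u=1$ for a time $u_j(T-4\delta)$, and $u=0$ for the rest of the period.
\end{enumerate}
The input takes only the values $0$ and $1$. We write $x_j:=x(jT)$.

\begin{proposition}\label{pro1}
Let \eqref{sys} satisfy {\bf C1}--{\bf C5}. Then $\cR$ is an open neighborhood of $x_\star$, which no solution in $\cX$ can enter from outside, whatever the input. For every compact $K\subset\cR$ there is $n_0$ such that, for all $n\ge n_0$, $x(0)\in K$ and $\zeta_0\in[0,1]$, the closed loop with the controller \eqref{con} has the following properties.
\begin{enumerate}[{\bf S1}]
\item The solution exists for all $t\ge0$ and stays in a compact subset of $\cX$ that does not depend on $n$.
\item The sequence $(x_j,\zeta_j)$ converges to an exponentially stable fixed point $(\bar x,\bar\zeta)$ of the sampled dynamics. This point does not depend on the initial condition, and $\psi(\bar x)=0$.
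\item The corresponding $T$-periodic orbit lies within $O(T)$ of $x_\star$.
\end{enumerate}
\end{proposition}

\begin{proof}
By {\bf C2}, the linearization at $(x_\star,u_\star)$ is controllable. A linear state feedback, with values in $(0,1)$ near $x_\star$, shows that $\cR$ contains a neighborhood of $x_\star$. Continuous dependence on the initial state shows that $\cR$ is open. By concatenation of inputs, a solution that reaches $\cR$ started in $\cR$.

For the remaining claims we show that the controller approximates a relay, whose large-signal behavior is established in Appendix \ref{appa}. Taylor expansion at $x_j$ gives
\begin{align*}
\Delta_1&=\delta\cL_1\psi+\tfrac12\delta^2\cL_1\cL_1\psi+O(\delta^3),&
\Delta_2&=\delta\cL_1\psi+\tfrac32\delta^2\cL_1\cL_1\psi+O(\delta^3),\\
\Delta_3&=\delta\cL_0\psi+O(\delta^2),&
\Delta_4&=\delta\cL_1\psi+\delta^2\big(\tfrac52\cL_1\cL_1\psi+\cL_0\cL_1\psi\big)+O(\delta^3).
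\end{align*}
The bracket in \eqref{cona} is smooth in $(x_j,\delta)$, so it equals $\delta^3\sigma(x_j)$ plus $\delta^4$ times a smooth function. The probing phase maps $x$ to $x+O(\delta)$. The rest of the period maps $x$ to $x+(T-4\delta)f(x,u_j)+O(T^2)$. These estimates also hold for the first derivatives in $(x,u_j)$. Consequently, on compact sets and in any smooth coordinates,
\begin{equation}\label{exp}
\hat\sigma_j=\sigma(x_j)+\rho_1(x_j),\qquad
x_{j+1}=x_j+T\big[f(x_j,u_j)+\rho_2(x_j,u_j)\big],\qquad
\|\rho_1\|_{C^1}+\|\rho_2\|_{C^1}=O(n^{-3}).
\end{equation}

Let $M$, $K'$ and $\epsilon_0$ be given by Lemma \ref{lem1} of Appendix \ref{appa}, and let $K''\subset\cX$ be a compact neighborhood of $K'$. Put $\epsilon=1/n$, $\mu=2/n^2$ and $S:=\sigma+\epsilon\psi$. For large $n$ we have $\epsilon\le\epsilon_0$ and $\mu\le\epsilon_0\epsilon$.

Let $\tilde x(t)$ interpolate the $x_j$ linearly in the coordinates $(q,w)$. Suppose that $x_j\in K'$. For large $n$, both $x(t)$ and $\tilde x(t)$ stay in $K''$ during the $j$th period, and \eqref{exp} gives
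\[
|\dot{\tilde x}-f(\tilde x,u_j)|=O(n^{-3}),\qquad
u_j=\sat\big(\zeta_j+n^2S(\tilde x)+O(1/n)\big).
\]
The first quantity is at most $\mu$. Since $\zeta_j\in[0,1]$, we have $u_j=1$ if $S(\tilde x)\ge\mu$, and $u_j=0$ if $S(\tilde x)\le-\mu$. Thus, if $x_0,\dots,x_j\in K'$, then $\tilde x$ is an $(\epsilon,\mu)$-solution on $[0,(j+1)T]$ in the sense of Appendix \ref{appa}, and Lemma \ref{lem1} gives $x_{j+1}\in K'$. Induction proves {\bf S1}. The lemma also yields
\begin{equation}\label{ult}
|q(jT)|\le 2M/n,\qquad |\sigma(x_j)|\le 2M/n^2\qquad\text{for all large }j.
\end{equation}
Claims {\bf S2} and {\bf S3} now follow from Lemma \ref{lem2} of Appendix \ref{appb}.
\end{proof}

\begin{remark}
The law \eqref{con} is a PID in which $\dot y$ is replaced by $\sigma$. For a non-minimum phase plant $\dot y$ need not have the sign of the velocity $w$, but $\sigma$ does. Since this term has the largest gain, the controller acts as dry friction: it first brakes with full force, and then moves slowly to the set point. Appendix \ref{appa} shows that, for every plant in the class, this strategy gives up no recoverable state. This is why no model is needed.
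\end{remark}

\begin{remark}\label{remlim}
The threshold $n_0$ depends on the plant and on $K$, and we give no formula for it. We do not claim that one value of $n$ covers all of $\cR$. Increasing $n$ raises the switching frequency and slows the final convergence. Also, \eqref{cona} amplifies measurement errors by a factor of order $\delta^{-2}$. The exponents were chosen to simplify the proof and are not tuning advice.
\end{remark}

\section{Three DC-to-DC Power Converters with Losses}
\label{sec3}

\subsection{Dynamic models}

Let $i$ be the inductor current and $v$ the output voltage. We take $u=0$ when the transistor conducts and $u=1$ when it does not. The load draws the current $h(v)$, where $h$ is smooth and positive. In continuous conduction, the Buck converter is described by
\begin{equation}\label{buck}
L\frac{di}{dt}=E-ri-v-u(E+V_D),\qquad C\frac{dv}{dt}=i-h(v),
\end{equation}
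and the Boost and Buck-Boost converters by
\begin{equation}\label{boost}
L\frac{di}{dt}=E-ri-u\,g(v),\qquad C\frac{dv}{dt}=ui-h(v),\qquad
g(v):=\begin{cases}v+V_D&\text{(Boost)},\\ v+E+V_D&\text{(Buck-Boost)}.\end{cases}
\end{equation}
Here $L,C,E>0$ are the inductance, capacitance and source voltage, $r\ge0$ is the series resistance and $V_D\ge0$ is the diode drop. Inputs in $\{0,1\}$ give the switched models, and inputs in $[0,1]$ the averaged ones. For $r=V_D=0$ the latter are the models of \cite{CISetal}, with $u$ replaced by $1-u$ for the Buck converter.

The output is $y=v-v_\star$. The state must remain in an {\em operating window}
\[
\cB:=\cI\times\cV,
\]
where $\cI,\cV\subset(0,\infty)$ are open intervals, possibly unbounded, and $v_\star\in\cV$. We write $\cR(\cB)$ for the recoverable set of the averaged model in this window.

\subsection{Equilibrium curve and admissible loads}

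The equilibrium current at voltage $v$ is denoted by $\iota(v)$. For the Buck converter $\iota(v)=h(v)$. For the other two, it solves the power balance
\begin{equation}\label{bal}
\iota\,(E-r\iota)=g(v)h(v).
\end{equation}
The desired equilibrium is $x_\star=(\iota(v_\star),v_\star)$. For \eqref{boost} we also define the stored energy, shifted by the constant in $g$, and its value on the equilibrium curve:
\[
H(i,v):=\tfrac12Li^2+\tfrac12Cg^2(v),\qquad \bar H(v):=H(\iota(v),v).
\]

\begin{assumption}\label{ass1}
For the Buck converter, $h(\cV)\subset\cI$, and $v+rh(v)<E$ for all $v\in\cV$ with $v\le v_\star$.

For the Boost and Buck-Boost converters, $g(v_\star)>E$, $2ri<E$ on $\cI$, equation \eqref{bal} has a root $\iota(v)\in\cI$ for every $v\in\cV$, and
\begin{equation}\label{mon}
\bar H'(v)>0\qquad\text{for all }v\in\cV.
\end{equation}
\end{assumption}

Apart from \eqref{mon}, these are feasibility conditions. The current range must contain the equilibrium currents, and the source must be able to sustain the load up to the set point. The inequality $2ri<E$ keeps the current below that of maximum power transfer, and makes $\iota$ unique and smooth. Since $\iota'=(gh)'/(E-2r\iota)$, condition \eqref{mon} holds wherever $(gh)'\ge0$. In particular, it holds near $v_\star$ if $h'(v_\star)>0$.

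\begin{fact}\label{fac1}
Let $r=V_D=0$ and $\cI=(0,\infty)$. Assumption \ref{ass1} holds in the following cases.
\begin{itemize}
\item Buck converter: $\cV=(0,\infty)$, $v_\star<E$, and {\em every} smooth positive load.
\item Boost converter: $\cV=(0,\infty)$, $v_\star>E$, and every smooth positive load whose power $vh(v)$ is nondecreasing. This includes all parallel connections of resistors, current sinks and CPLs.
\item Buck-Boost converter: $h(v)=Gv+P/v$ with $G,P\ge0$ not both zero, $\cV=(v_c,\infty)$ and $v_\star>v_c$, where $v_c:=\big(LP^2/(CE)\big)^{1/3}$.
\end{itemize}
\end{fact}

\begin{proof}
Only \eqref{mon} in the last case is not immediate. We have $\bar H'=gE^{-2}[Lh(gh)'+CE^2]$ and
\[
h(gh)'=h\,(vh)'+Ehh'\ge E\,(G^2v-P^2/v^3)\ge-EP^2/v^3 .\qedhere
\]
\end{proof}

For the circuit of \cite{CISetal}, with $E=24$ V, $L=1$ mH, $C=330\ \mu$F and $P=1.2$ W, we get $v_c\approx0.57$ V for every $G\ge0$. In comparison, $h'(v_\star)>0$ requires $v_\star>\sqrt{P/G}$. This bound is about $8.5$ V for the resistor used there, and excludes a pure CPL.

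\section{Voltage-Feedback Control of the Power Converters}
\label{sec4}

The next proposition applies the controller \eqref{con}, unchanged, to the three topologies. The controller is given only $v_\star$ and $n$.

\begin{proposition}\label{pro2}
Consider any of the switched converters \eqref{buck}, \eqref{boost} under Assumption \ref{ass1}, in closed loop with \eqref{con}, where $y=v-v_\star$ and $\zeta_0\in[0,1]$.
\begin{enumerate}[{\bf P1}]
\item For every compact $K\subset\cR(\cB)$ and all sufficiently large $n$, every solution starting in $K$ stays in $\cB$. It converges to an exponentially stable $T$-periodic orbit within $O(T)$ of $x_\star$, and $v(jT)\to v_\star$.
\item The set $\cR(\cB)$ is an open neighborhood of $x_\star$. From a state outside it, no controller can enter it without leaving $\cB$.
\item Fix an initial state in $\cR(\cB)$ and define
\[
v^+:=\inf_u\,\sup_{t\ge0}v(t),\qquad v^-:=\sup_u\,\inf_{t\ge0}v(t),
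\]
where $u$ ranges over all inputs that recover this state within $\cB$. For every $\eta>0$ and all sufficiently large $n$, the closed-loop voltage satisfies
\[
v^--\eta<v(t)<v^++\eta\qquad\text{for all }t\ge0.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{appc}.
\end{proof}

\begin{remark}
The proof shows that
\[
LC^2\sigma=\begin{cases}(E+V_D)\,[i-h(v)]&\text{(Buck)},\\ i(E-ri)-g(v)h(v)=\dot H&\text{(Boost and Buck-Boost)}.\end{cases}
\]
Thus five voltage samples estimate the {\em power imbalance} of the circuit up to a positive factor, which the controller does not need to know.
\end{remark}

\begin{remark}
Since $\zeta_0$ is arbitrary, {\bf P1} also covers a step in the load or in the source, provided Assumption \ref{ass1} holds before and after it. If the old equilibrium can be recovered by a controller that knows the new plant and measures its state, then, for large $n$, the controller \eqref{con} recovers from the old periodic orbit.
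\end{remark}

\section{Limits of Load-Independent Control}
\label{sec5}

One might hope that fast identification of the load would give {\bf P1} without \eqref{mon}. This is false. Without \eqref{mon}, the correct initial action may depend on the load at voltages that have not been visited.

\begin{proposition}\label{pro3}
Consider the Boost converter with $E=L=C=1$, $r=V_D=0$, $\cB=(0,\infty)\times(32,\infty)$, $v_\star=38$ and initial state $(i,v)=(13,36)$. There are two smooth positive loads $h_1,h_2$ with the following properties.
\begin{enumerate}[(i)]
\item $h_1$ satisfies Assumption \ref{ass1}, and $h_2$ satisfies all of it except \eqref{mon}.
\item The initial state is recoverable for each load.
\item Take any deterministic causal controller, even one that measures $i$, $v$ and the load current. For at least one of the loads, the state does not come within unit distance of $x_\star$ as long as it stays in $\cB$.
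\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{appd}.
\end{proof}

The second result shows that the loads allowed by Assumption \ref{ass1} are already too varied for linear time-invariant control.

\begin{fact}\label{fac2}
For the same circuit with $v_\star=2$, there are two loads, satisfying Assumption \ref{ass1} on a common window, whose linearized averaged models cannot both be stabilized by one proper rational voltage feedback.
\end{fact}

\begin{proof}
The transfer function from $u$ to $v$ is $b(p)/a(p)$, with $b(p)=2h(2)p-1$ and $a(p)=p^2+h'(2)p+\frac14$. Take $(h(2),h'(2))=(1,0)$ for the first load and $(\frac14,-\frac{15}8)$ for the second. At $v=2$, the quantity $1+h(vh)'$ equals $2$ and $\frac18$ respectively. So Assumption \ref{ass1} holds with $\cI=(0,\infty)$ and a small $\cV$.

At $p=1$ we have $(a,b)=(\frac54,1)$ and $(-\frac58,-\frac12)$. For a controller $N_c/D_c$ with $D_c$ monic and $\deg N_c\le\deg D_c$, the two characteristic polynomials $\chi=aD_c-bN_c$ are monic and satisfy $\chi_2(1)=-\frac12\chi_1(1)$. One of them therefore has a real root in $[1,\infty)$.
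\end{proof}

\section{Concluding Remarks and Future Work}
\label{sec6}

For planar systems satisfying {\bf C1}--{\bf C5}, one model-free family of output feedbacks recovers every compact set of states that could be recovered with an exact model and the full state. Under Assumption \ref{ass1}, this answers the question of the introduction for the three basic converters. Proposition \ref{pro3} shows that some restriction on the load is unavoidable.

The results assume noise-free samples, ideal switching instants, continuous conduction and a capacitor without series resistance. We have not tested the controller experimentally. The main open question is quantitative: how much of the recoverable set can be guaranteed at a given switching frequency and noise level? Higher-order converters need a different argument, since Appendix \ref{appa} relies on the ordering of trajectories in the plane.

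\begin{thebibliography}{99}
\bibitem{ORTetal} R. Ortega, A. van der Schaft, B. Maschke and G. Escobar, ``Interconnection and damping assignment passivity-based control of port-controlled Hamiltonian systems,'' {\em Automatica}, vol. 38, 2002.
\bibitem{RODetal} H. Rodriguez, R. Ortega, G. Escobar and N. Barabanov, ``A robustly stable output feedback saturated controller for the boost DC-to-DC converter,'' {\em Syst. Control Lett.}, vol. 40, 2000.
\bibitem{BOBetal} A. Bobtsov, R. Ortega, N. Nikolaev and W. He, ``A globally stable practically implementable PI passivity-based controller for switched power converters,'' {\em Int. J. Adapt. Control Signal Process.}, vol. 35, 2021.
\bibitem{HEetal} W. He, R. Ortega, J. E. Machado and S. Li, ``An adaptive passivity-based controller of a buck-boost converter with a constant power load,'' arXiv:1712.07792, 2017.
\bibitem{FANetal} L. Fang, R. Ortega and R. Gri\~n\'o, ``Voltage control of the boost converter: PI vs. nonlinear passivity-based control,'' arXiv:2505.23112, 2025.
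\bibitem{CISetal} R. Cisneros, L. Fang, W. He and R. Ortega, ``A new partial state-feedback IDA-PBC for two-dimensional nonlinear systems: Application to power converters with experimental results,'' arXiv:2510.01425, 2025.
\bibitem{HELIU} W. He, X. Liu and S. Zhang, ``Practical consideration of power shaping control for DC-DC converters with a class of nonlinear load,'' arXiv:2612.17872, 2026.
\bibitem{HULIN} T. Hu, Z. Lin and L. Qiu, ``Stabilization of exponentially unstable linear systems with saturating actuators,'' {\em IEEE Trans. Autom. Control}, vol. 46, 2001.
\bibitem{FAVetal} J.-Y. Favez, Ph. Mullhaupt, B. Srinivasan and D. Bonvin, ``A globally stabilising controller under saturated input for linear planar systems with one unstable pole,'' in {\em Proc. American Control Conf.}, 2004.
\bibitem{INCetal} G. P. Incremona, M. Rubagotti and A. Ferrara, ``Sliding mode control of constrained nonlinear systems,'' {\em IEEE Trans. Autom. Control}, vol. 62, 2017.
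\bibitem{SHITEE} H. Shim and A. R. Teel, ``Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback,'' {\em Automatica}, vol. 39, 2003.
\bibitem{ONWKWA} C. N. Onwuchekwa and A. Kwasinski, ``Analysis of boundary control for buck converters with instantaneous constant-power loads,'' {\em IEEE Trans. Power Electron.}, vol. 25, 2010.
\bibitem{PERetal} M. M. Peretz, B. Mahdavikhah and A. Prodi\'c, ``Hardware-efficient programmable-deviation controller for indirect energy transfer DC-DC converters,'' {\em IEEE Trans. Power Electron.}, vol. 30, 2015.
\bibitem{SIRILI} H. Sira-Ram\'irez and M. Ilic-Spong, ``Exact linearization in switched-mode DC-to-DC power converters,'' {\em Int. J. Control}, vol. 50, 1989.
\bibitem{BOSPIC} U. Boscain and B. Piccoli, {\em Optimal Syntheses for Control Systems on 2-D Manifolds}. Springer, 2004.
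\bibitem{UTK} V. I. Utkin, {\em Sliding Modes in Control and Optimization}. Springer, 1992.
\bibitem{WEINAT} G. Weiss and V. Natarajan, ``Stability of the integral control of stable nonlinear systems,'' arXiv:1610.04868, 2016.
\bibitem{MIL} D. E. Miller, ``A new approach to model reference adaptive control,'' {\em IEEE Trans. Autom. Control}, vol. 48, 2003.
\bibitem{COMetal} P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, ``Adding virtual measurements by signal injection,'' in {\em Proc. American Control Conf.}, 2016.
\bibitem{SON} E. D. Sontag, {\em Mathematical Control Theory}, 2nd ed. Springer, 1998.
\end{thebibliography}

\appendices

\section{The Braking Lemma}
\label{appa}

This appendix uses only {\bf C1}--{\bf C4} and \eqref{sigw}. For $\epsilon,\mu>0$ put $S:=\sigma+\epsilon\psi$. An {\em $(\epsilon,\mu)$-solution} is a locally absolutely continuous curve in $\cX$, defined on $[0,t_f]$ or on $[0,\infty)$, such that for almost every $t$ there is $u\in[0,1]$ with
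\[
|\dot x-f(x,u)|\le\mu,\qquad u=1\ \text{ if }S(x)\ge\mu,\qquad u=0\ \text{ if }S(x)\le-\mu .
\]

\begin{lemma}\label{lem1}
There is $M>0$ with the following property. For every compact $K\subset\cR$ there are a compact $K'\subset\cX$ and $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$ and $\mu\le\epsilon_0\epsilon$, every $(\epsilon,\mu)$-solution starting in $K$ stays in $K'$. If it is defined on $[0,\infty)$, then $|q|\le M\mu/\epsilon$ and $|\sigma|\le M\mu$ for all large $t$.
\end{lemma}

\begin{proof}
``For small parameters'' means for $\epsilon$ and $\mu/\epsilon$ sufficiently small. The constant $M$ is fixed in Step 1. Call a set {\em captured} if the conclusion of the lemma holds with this set in place of $K$, and let $\cA$ be the union of all open captured sets. By a finite cover, compact subsets of $\cA$ are captured. It therefore suffices to prove $\cR\subset\cA$.

We use the following {\em transfer rule}. Let $K_1\subset\cX$ and $K_2\subset\cA$ be compact. Suppose that, for small parameters, every $(\epsilon,\mu)$-solution from a set $U$ stays in $K_1$ until it meets $K_2$, and does meet $K_2$ if it is defined for all time. Then $U$ is captured.

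\smallskip
{\em Step 1: the origin belongs to $\cA$.} Near the origin $(q,\sigma)$ are coordinates, and the $q$-component of $f$ is $\ell\sigma$ with $\ell:=m/\lambda$. By {\bf C3}, $\cL_0\sigma(0)>0>\cL_1\sigma(0)$. Using also {\bf C4}, choose $c>0$ and then $0<d<c^2/12$ such that, on the square $\{|q|\le2d,\ |\sigma|\le2d\}$ of this chart,
\[
\cL_0\sigma\ge2c,\qquad \cL_1\sigma\le-2c,\qquad c\le\ell\le1/c,\qquad q\,\psi(q,0)\ge cq^2 .
\]
For small parameters, in this square, $\dot S\le-c$ when $S\ge\mu$, and $\dot S\ge c$ when $S\le-\mu$.

Consider a solution starting in $\{|q|<d,\ |\sigma|<d\}$. While it stays in the square,
\[
|S(t)|\le\max\{\mu,\,|S(0)|-ct\}.
\]
Hence $|\sigma|\le d+O(\epsilon)<2d$, and the layer $|S|\le\mu$ is reached within time $2d/c$. Until then $|\dot q|\le3d/c$, so $q$ changes by at most $6d^2/c^2<d/2$.

In the layer, $\sigma=-\epsilon\psi(q,0)+O(\epsilon|\sigma|)+O(\mu)$. It follows that
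\[
\sigma=-(1+O(\epsilon))\,\epsilon\,\psi(q,0)+O(\mu),\qquad
\frac{d}{dt}|q|\le-\tfrac12c^2\epsilon|q|+O(\mu).
\]
For small parameters the solution therefore never reaches the boundary of the square. Eventually $q=O(\mu/\epsilon)$, and then $\sigma=O(\mu)$. This fixes $M$ and shows that $0\in\cA$.

\smallskip
{\em Step 2: propagation below a barrier.} Put $\Phi:=\phi/m$. Along a solution of \eqref{sys} with constant input and $w>0$,
\begin{equation}\label{graph}
\frac{d}{dq}\frac{w^2}{2}=\Phi(q,w,u),
\end{equation}
and $\Phi$ is strictly decreasing in $u$. Call a nonnegative $Z\in C^1[q_0,q_1]$, with $q_0<q_1$, a {\em barrier} if the graph of $\sqrt{2Z}$ lies in $\cX$ and
\[
Z'(q)>\Phi\big(q,\sqrt{2Z(q)},1\big)\qquad\text{on }[q_0,q_1].
\]
Suppose that $Z$ is a barrier and that
\begin{equation}\label{D}
D:=\big\{(q,w):\ q_0<q\le q_1,\ 0\le w\le\sqrt{2Z(q)}\big\}\subset\cA .
\end{equation}
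We claim that
\begin{enumerate}[(a)]
\item $(q_0,w_0)\in\cA$ whenever $0<w_0\le\sqrt{2Z(q_0)}$;
\item $(q_0,0)\in\cA$ if $q_0<0$.
\end{enumerate}

For (a), by \eqref{graph} the orbit of $f_1$ from $(q_0,w_0)$ lies in $D\cap\{w>0\}$ on some time interval $(0,t_1]$. On a compact tube around this arc, $\sigma$ has a positive lower bound. So $u=1$ there for small parameters. By Gronwall's inequality, $(\epsilon,\mu)$-solutions starting near $(q_0,w_0)$ stay in the tube, and at time $t_1$ they lie in a fixed closed ball contained in $\cA$. The transfer rule gives (a).

For (b), reduce $q_1$ so that $q_1<0$. Extend $Z$ affinely to the left as a $C^1$ function, and put $Z_\eta:=Z+\eta$. Choose $\eta>0$ small, and then $\eta_1>0$ small, so that $Z_\eta$ is a strictly positive barrier on $[q_0-\eta_1,q_1]$ and
\begin{align*}
\Omega&:=\big\{q_0-\eta_1\le q\le q_1,\ -\eta_1\le w\le\sqrt{2Z_\eta(q)}\big\}\subset\cX,\\
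K_2&:=\{q_1\}\times\big[0,\sqrt{2Z_\eta(q_1)}\big]\subset\cA .
\end{align*}
This is possible by {\bf C1}, \eqref{D} and the openness of $\cX$ and $\cA$. By {\bf C3} and {\bf C4}, we may also assume that $\psi\le-2c_1$ and $\phi(x,0)\ge2c_1$ on $\Omega\cap\{w\le\eta_1\}$, for some $c_1>0$. Let $\kappa:=c_1/\max_\Omega\lambda$. For small parameters, $(\epsilon,\mu)$-solutions in $\Omega$ have three properties.
\begin{itemize}
\item If $w\le\kappa\epsilon$, then $S\le c_1\epsilon-2c_1\epsilon\le-\mu$. Hence $u=0$ and $\dot w\ge c_1$.
\item If $w\ge\kappa\epsilon$, then $\dot q\ge\kappa\epsilon\min_\Omega m-\mu>0$.
\item In a fixed neighborhood of the upper edge of $\Omega$, we have $u=1$ and
\[
\frac{d}{dt}\Big[\frac{w^2}2-Z_\eta(q)\Big]=w\,m\,\big[\Phi(x,1)-Z_\eta'(q)\big]+O(\mu)<0 .
\]
\end{itemize}
The point $(q_0,0)$ is interior to $\Omega$. A solution starting in a sufficiently small fixed neighborhood of it reaches $\{w\ge\kappa\epsilon\}$ within time $(|w(0)|+\kappa\epsilon)/c_1$, which is too short to leave $\Omega$. From then on $w\ge\kappa\epsilon$, the coordinate $q$ increases at a rate bounded away from zero, and the upper edge cannot be reached. So the solution stays in $\Omega$ until it meets $K_2$, in finite time. The transfer rule gives (b).

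\smallskip
{\em Step 3: a recovering trajectory supplies the barriers.} Define
\[
\cG:=\{x\in\cX:\ \Gamma(x)\subset\cA\}.
\]
This is an open subset of $\cA$ that contains the origin. Take a point of $\cR$. Some input steers it into $\cG$ in a finite time $t_f$. Solutions depend continuously on the input in $L^1(0,t_f)$, so we may take this input piecewise constant with values in the {\em open} interval $(0,1)$. Let $\xi:[0,t_f]\to\cX$ be the resulting trajectory. We prove that it lies entirely in $\cG$.

Suppose not. Let $t_0<t_f$ be the last time at which $\xi\notin\cG$, and write $\xi(t_0)=(q_0,w_0)$. Let $u_0\in(0,1)$ be the value of the input just after $t_0$. We have $\Gamma(\xi(t))\subset\cA$ for all $t>t_0$. Letting $t\downarrow t_0$ shows that $(q,0)\in\cA$ for all $q$ strictly between $q_0$ and $0$. For a contradiction, it remains to prove that the segment from $(q_0,0)$ to $(q_0,w_0)$ lies in $\cA$.

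The substitution $(q,w,u,\psi,\sigma)\mapsto(-q,-w,1-u,-\psi,-\sigma)$ preserves {\bf C1}--{\bf C4}, \eqref{sigw} and the notion of $(\epsilon,\mu)$-solution. Since $\xi(t_0)\neq0$, it is enough to treat the following three cases.

{\em Case 1: $w_0>0$.} On a short interval $[t_0,t_1]$, the curve $\xi$ is a graph $w=\sqrt{2Z(q)}$. By \eqref{graph} and $u_0<1$, $Z$ is a barrier. Condition \eqref{D} holds because $\xi(t)\in\cG$ for $t>t_0$. Claim (a) covers the segment except for its endpoint $(q_0,0)$. If $q_0<0$, this point is covered by (b). If $q_0\ge0$, it lies on $\Gamma(\xi(t_1))\subset\cA$.

{\em Case 2: $w_0=0$, $q_0<0$ and $\phi(q_0,0,1)\ge0$.} Then $\phi(q_0,0,u_0)>0$, so $w>0$ on a short interval $(t_0,t_1]$. Again $\xi$ is a graph $w=\sqrt{2Z(q)}$. The right-hand side of \eqref{graph} is continuous up to $q_0$, so $Z$ is $C^1$ on the closed interval. It is a barrier satisfying \eqref{D}, and (b) applies.

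{\em Case 3: $w_0=0$, $q_0<0$ and $\phi(q_0,0,1)<0$.} Then $Z\equiv0$ is a barrier on a short interval $[q_0,q_1]$ with $q_1<0$. The set $D$ is a piece of the axis already known to lie in $\cA$, and (b) applies.

In all cases $\xi(t_0)\in\cG$, a contradiction. Hence $\cR\subset\cG\subset\cA$.
\end{proof}

\section{Convergence to the Periodic Orbit}
\label{appb}

\begin{lemma}\label{lem2}
Assume {\bf C1}--{\bf C5} and fix $M>0$. For all large $n$, the sampled closed loop has an exponentially stable fixed point $(\bar x,\bar\zeta)$ with $\psi(\bar x)=0$ and $|\bar x-x_\star|=O(T)$. Every closed-loop sequence that eventually lies in the chart of Step 1 of Appendix \ref{appa} and satisfies \eqref{ult} converges to this point.
\end{lemma}

The sequences in the proof of Proposition \ref{pro1} do eventually lie in this chart. Indeed, $\lambda$ has a positive minimum on $K'$, so \eqref{ult} gives $|x_j|=O(1/n)$.

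\begin{proof}
We work in the coordinates $x=(q,\sigma)$. The Jacobian of $(f,\psi)$ with respect to $(q,\sigma,u)$ at its zero $(0,0,u_\star)$ has the form
\[
\begin{bmatrix}0&\ell(0)&0\\ \ast&\ast&-\gamma\\ \alpha&\ast&0\end{bmatrix},\qquad \alpha,\gamma,\ell(0)>0,
\]
and is nonsingular. By \eqref{exp} and the inverse function theorem, the perturbed map $(f+\rho_2,\psi)$ has a zero $(\bar x,\bar u)=(0,u_\star)+O(n^{-3})$. Write $\bar x=(\bar q,\bar\sigma)$ and set
\[
\bar\zeta:=\bar u-n^2[\bar\sigma+\rho_1(\bar x)]=u_\star+O(1/n).
\]
Let $u_m:=\frac12\min\{u_\star,1-u_\star\}$. For large $n$ we have $\bar u,\bar\zeta\in[u_m,1-u_m]$, and $(\bar x,\bar\zeta)$ is a fixed point.

\smallskip
{\em Scaled dynamics.} Define
\[
a:=n\alpha(q-\bar q),\qquad b:=n^2(\sigma-\bar\sigma),\qquad e:=\zeta-\bar\zeta,\qquad s:=a+b+e,\qquad z:=(a,e,s).
\]
By \eqref{ult}, eventually $|z_j|\le M_1$, with $M_1$ independent of $n$. We estimate one step from any point with $|z|\le M_1$ and $\zeta\in[0,1]$, and mark the next value by a superscript $+$. At such a point $|x|=O(1/n)$ and $|x-\bar x|=O(|z|/n)$. Since $\psi(\bar x)=0$,
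\[
n\psi(x)=a+O(|z|/n).
\]
The argument of the saturation in \eqref{conb} is therefore $\bar u+s+O(|z|/n)$. As $\sat$ is $1$-Lipschitz,
\[
u-\bar u=\theta s+O(|z|/n)\qquad\text{for some }\theta\in[\theta_0,1],\quad \theta_0:=\min\{1,u_m/M_1\}.
\]
Subtract the fixed point equation from \eqref{exp}. The difference of the remainders $\rho_2$ is $O(n^{-3}|z|)$, and
\[
\ell(x)\sigma-\ell(\bar x)\bar\sigma=n^{-2}\big[\ell(0)b+O(|z|/n)\big].
\]
With $\beta:=\alpha\ell(0)$ and $\tau:=T/n$, we obtain
\begin{subequations}
\begin{align}
a^+&=a+\tau\big[\beta(s-a-e)+O(|z|/n)\big],\label{da}\\
e^+&=\Pi\big(e+\tau[a+O(|z|/n)]\big),\label{de}\\
s^+&=s+n^2T\big[-\gamma\theta s+O(|z|/n)\big],\label{ds}
\end{align}
\end{subequations}
where $\Pi$ is the projection onto $[-\bar\zeta,1-\bar\zeta]$. In \eqref{ds} the increments of $a$ and $e$, which are $O(\tau|z|)$, have been absorbed in the remainder.

\smallskip
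{\em Contraction.} Choose $k>0$ such that $k^2\beta<1$, $k\beta<4(1-k)$ and $2kM_1\le u_m$. Define a norm $N$ by
\[
N^2(a,e):=a^2/\beta+2kae+e^2=(1/\beta-k^2)a^2+(e+ka)^2 .
\]
Along the linear system $\dot a=-\beta(a+e)$, $\dot e=a$, the derivative of $N^2$ is
\[
-2\big[(1-k)a^2+k\beta ae+k\beta e^2\big],
\]
which is negative definite. For small $\tau$, an Euler step of length $\tau$ therefore contracts $N$ by a factor $1-c_2\tau$, with $c_2>0$ fixed.

The projection in \eqref{de} does not increase $N$. Indeed, $|a^+|\le2M_1$, so $-ka^+$ lies in the range of $\Pi$. Projecting $e$ then cannot increase $|e+ka^+|$. Thus \eqref{da} and \eqref{de} give
\[
N^+\le(1-c_2\tau)N+M_2\tau\big(|s|+|z|/n\big),
\]
with $M_2>0$ independent of $n$. Put $\Lambda:=4M_2/c_2$ and $W(z):=\max\{N,\Lambda|s|\}$. This is a norm that does not depend on $n$. Since $n^2T=1/n$, for large $n$ we get
\[
N^+\le\big(1-\tfrac34c_2\tau+O(\tau/n)\big)W,\qquad
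\Lambda|s^+|\le\big(1-\gamma\theta_0/n+O(n^{-2})\big)W .
\]
Hence $W^+\le(1-\frac12c_2\tau)W$ for large $n$. This proves local exponential stability, and the convergence of every sequence that eventually satisfies $|z_j|\le M_1$.
\end{proof}

\section{Proof of Proposition \ref{pro2}}
\label{appc}

We verify {\bf C1}--{\bf C4} and \eqref{sigw} for each converter.

\smallskip
{\em Buck converter.} Take $\cX=\cB$, $q=v-v_\star$ and $w=i-h(v)$. Condition {\bf C1} follows from $h(\cV)\subset\cI$. The dynamics are
\[
\dot q=\frac wC,\qquad \dot w=\frac{E-ri-v-u(E+V_D)}{L}-\frac{h'(v)}{C}w,
\]
which gives {\bf C2}. On $w=0$, the function $L\phi$ equals $E-rh-v$ for $u=0$ and $-(rh+v+V_D)$ for $u=1$. This gives {\bf C3}. Since $\psi=q$, {\bf C4} holds. Finally, $\cL_0\psi=\cL_1\psi=w/C$, so $\sigma=(E+V_D)w/(LC^2)$.

\smallskip
{\em Boost and Buck-Boost converters.} For every input, \eqref{boost} and \eqref{bal} give
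\begin{equation}\label{dH}
\dot H=i(E-ri)-g(v)h(v)=[i-\iota(v)]\,\big[E-r(i+\iota(v))\big].
\end{equation}
The last factor is positive on $\cB$. We also have
\begin{equation}\label{HH}
H(i,v)-\bar H(v)=\tfrac12L\,[i+\iota(v)]\,[i-\iota(v)].
\end{equation}
By \eqref{mon}, $\bar H(\cV)$ is an open interval. Define
\[
\cX:=\{(i,v)\in\cB:\ H(i,v)\in\bar H(\cV)\}.
\]
At a point of $\cB$ with $H\ge\sup\bar H$, equations \eqref{dH} and \eqref{HH} give $\dot H>0$. Likewise, $\dot H<0$ if $H\le\inf\bar H$. Hence no trajectory in $\cB$ passes from $\cB\setminus\cX$ to $\cX$, and the recoverable sets for $\cB$ and $\cX$ coincide.

On $\cX$ let $\nu:=\bar H^{-1}(H(i,v))$, the voltage of the point of the equilibrium curve that has the same energy. Set
\[
q:=\nu-v_\star,\qquad w:=\nu-v .
\]
These are global coordinates, because $(H,v)$ are coordinates for $i>0$. The axis $w=0$ is the curve $i=\iota(v)$, $v\in\cV$. A segment from $(q,w)$ to $(q,0)$ is an arc of a level curve of $H$ with both ends in $\cB$. Both $i$ and $v$ are monotone along it, so it lies in $\cB$, and hence in $\cX$. This proves {\bf C1}.

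The left-hand side of \eqref{HH} equals $w\int_0^1\bar H'(v+tw)\,dt$. Thus $i-\iota(v)$ is $w$ times a smooth positive function. By \eqref{dH}, the same is true of $\dot H$ and of $\dot q=\dot H/\bar H'(\nu)$. Moreover,
\[
\dot w=\dot q+\frac{h(v)-ui}{C}
\]
is strictly decreasing in $u$. This proves {\bf C2}.

On the axis, $C\phi=h-u\iota$, which is positive for $u=0$. For $v\ge v_\star$ we have $h/\iota=(E-r\iota)/g<1$, so it is negative for $u=1$. This proves {\bf C3}. Since $\psi=q-w$, {\bf C4} holds.

Finally, for $k=0,1$,
\[
\cL_k\psi=\frac{ki-h}{C},\qquad
\cL_k\cL_1\psi=\frac{E-ri-kg}{LC}-\frac{h'}{C}\,\cL_k\psi .
\]
The terms containing $h'$ cancel in \eqref{sig}, leaving
\[
LC^2\sigma=(i-h)(E-ri)+h(E-ri-g)=\dot H .
\]
This proves \eqref{sigw}.

\smallskip
{\em Conclusion.} Proposition \ref{pro1} now gives {\bf P1} and {\bf P2}. For {\bf P3}, note that $v^-\le v_\star\le v^+$. Assumption \ref{ass1} remains true if $\cV$ is replaced by $\cV\cap(0,v^++\eta)$ or by $\cV\cap(v^--\eta,\infty)$. By the definition of $v^\pm$, the initial state is recoverable in each of these two windows. The controller does not depend on the window, so for large $n$ we can apply {\bf P1} to both. \hfill$\square$

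\section{Proof of Proposition \ref{pro3}}
\label{appd}

The dynamics are $di/dt=1-uv$, $\dot v=ui-h(v)$, and $\iota(v)=vh(v)$. Choose smooth loads with values in $(0,1]$ as follows.
\begin{itemize}
\item $h_1$ is nondecreasing, $32\,h_1(32)=16.5$, and $h_1=1$ for $v\ge33$.
\item $h_2=1$ for $v\le37$, and $h_2=5/v$ for $v\ge37.5$.
\end{itemize}
The power $vh_1$ is increasing, while for $h_2$ we have $\bar H(37)>\bar H(37.5)$. This gives (i). Define $U:=i+v$ and $V:=(i-1)^2+(v-1)^2$, whose initial values are $49$ and $1369$. Direct computation gives
\begin{equation}\label{UV}
\dot U=u(i-v)+1-h,\qquad \tfrac12\dot V=(1-u)(i-v)+(1-h)(v-1).
\end{equation}

\smallskip
{\em Proof of (ii).} At an equilibrium with $v>1$ and $(vh)'\ge0$, the input $1/v$ lies in $(0,1)$ and the linearization is controllable. Such an equilibrium can be steered to and from all nearby points in finite time, without leaving a given neighborhood \cite{SON}. Hence any two points of a connected arc of such equilibria can be joined. It suffices to reach the arc that contains $x_\star$.

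For $h_1$, apply $u=0$. Then $\dot v\le-\frac12$ and $U\ge49$. Initially $i<\iota(v)$. If $v$ fell to $32$, we would have $i\ge17>16.5=\iota(32)$. So the equilibrium curve is met at some $v>32$.

For $h_2$, apply $u=1$. Then $V\ge1369$. While $v\le37.5$ this gives $(i-1)^2>36$, so $i>7$ and $\dot v>6$. Thus $v$ passes $37.5$ with $i>7$. Afterwards $v$ keeps increasing while $i$ falls to $5$, which is the equilibrium current for all $v\ge37.5$.

\smallskip
{\em Proof of (iii).} The two loads equal $1$ on $[33,37]$. The controller therefore generates the same trajectory for both until $v$ first reaches $33$ or $37$. If this never happens while the state is in $\cB$, the controller fails for both loads.

In $\cB$, the inequality $U<64$ implies $i<v$. So, by \eqref{UV}, $U$ and $V$ are nonincreasing from time zero for as long as $h=1$.

Suppose that $v$ reaches $33$ first. Then $0<i\le16$, so $V\le15^2+32^2<36^2$. Under $h_2$, the function $V$ remains nonincreasing while $v\le37$. Hence $v$ never reaches $37$, and the controller fails for $h_2$.

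Suppose that $v$ reaches $37$ first. Then $(i-1)^2\le1369-36^2=73$, so $U<47$. Under $h_1$, consider
\[
U_1:=i+33+\int_{33}^v\frac{ds}{h_1(s)},\qquad \dot U_1=\frac{u\,[i-\iota(v)]}{h_1(v)} .
\]
It equals $U$ for $v\ge33$. Since $h_1\ge\frac12$ and $\iota\ge16.5$, every point of $\cB$ with $i\ge\iota(v)$ has $U_1\ge16.5+33-2=47.5$. Thus $\dot U_1\le0$ whenever $U_1<47.5$, and $U_1$ stays below $47$. On the other hand, $U_1>74$ within unit distance of $x_\star=(38,38)$. So the controller fails for $h_1$. \hfill$\square$

\end{document}
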